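\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{Tiered Structures for Stable and Efficient Information Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The members of an information community divide their time between producing and consuming content. Zhang and Marbach modelled this as a game among $n$ identical members, compared two families of follower networks, and found the one with a small core of celebrities to be better. We optimize over all directed networks. For every link budget $m$ and every ratio of consumption reward to production reward, we determine the largest total consumption at a pure Nash equilibrium, which is proportional to social welfare, up to an additive error $O(n+\kappa^{3/2})$. Here $\kappa\le n$ is the ratio of the consumption rate to the production rate. The result is asymptotically exact when $\kappa=\Theta(n)$ and $m=\Theta(n^2)$. Within this error, the optimum is reached by a stable and efficient network that has either two classes or a hierarchy of tiers. For integer $\kappa$ and $n$ above an explicit threshold, we also prove that a core of $\kappa$ full-time producers is exactly optimal among all equilibria of all networks. Without a link budget, this threshold is sharp up to an additive $n/\kappa+O(1)$.
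\end{abstract}

\section{Introduction}

In many online communities, a few members write most of what everyone reads. One possible explanation of this ``Law of the Few'' is that the arrangement serves the members well, and that none of them gains by changing her behaviour. To test this explanation in a model, one has to compare the arrangement with all of its alternatives.

Zhang and Marbach~\cite{zm} proposed a suitable model. Each member splits a unit of time between production and consumption, and is rewarded both for reading and for being read. Their main theorem concerns the \emph{celebrity-follower} network, in which everyone follows the same set of members. It shows that the welfare-maximizing time allocation on this network is a Nash equilibrium when the set is small enough. They also show that the network is then at least as good as a regular network with equally many links. This leaves open which network is best, and how much welfare a stable community can reach.

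In this paper we answer both questions up to an explicit additive error. The error is of lower order when the rate ratio $\kappa$ is of order $n$ and the link budget is of order $n^2$. Theorem~\ref{main} bounds the welfare of every pure equilibrium of every network, and gives a stable and efficient network that matches the bound within this error. In general this network has several tiers of part-time producers below its celebrities, and the incentives of the members enter only through a lower limit on the sizes of the first two tiers. Theorems~\ref{few} and~\ref{exact} remove the error in two ranges of the parameters, under integrality assumptions. In the first range the Law of the Few is exactly optimal. The second contains cases in which it is not.

\section{Related Works}

The closest work is~\cite{zm}, from which we take the model and the notion of a stable and efficient community. We know of no earlier work that optimizes this game over all networks. Marbach~\cite{marbach} studies how agents with different interests form several communities. Galeotti and Goyal~\cite{gg} derive the Law of the Few in a game of information acquisition and link formation. Rui and Whinston~\cite{rw} study a time allocation game whose heterogeneous users separate into producers, consumers, and users who do both. Filippas and Horton~\cite{fh} obtain stars, clubs and lurkers from differences in ability and the bartering of attention. Our members are identical, and the tiers come from maximizing welfare.

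Several ingredients of our proofs are known. Ballester, Calv\'o-Armengol and Zenou~\cite{bcz} write network interactions as a global substitution effect plus local complementarities, which leads to sums over walks. Belhaj, Bervoets and Dero\"ian~\cite{bbd} show that efficient undirected networks for games with complementarities are nested. Rearranging a matrix into a staircase goes back to Schwarz~\cite{schwarz}, and Brualdi and Solheid~\cite{bs} used it to study the minimum spectral radius of $(0,1)$-matrices. We use the spectral theory of totally nonnegative matrices~\cite{ando,pinkus} and the sign-change method of Karlin and Novikoff~\cite{kn}. Extremal partitions with equal parts and one smaller part are familiar from entropy inequalities~\cite{ht}. Our contribution is to reduce the equilibrium conditions on an arbitrary network to a limit on the audiences of part-time producers, and to solve the design problem under this limit and the link budget together.

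\section{Model}

We first state the game of~\cite{zm} on an arbitrary network. We then describe the structures used in the analysis. We write $z_+=\max\{z,0\}$.

\subsection{General Configuration}

A \emph{network} is a matrix $A\in\{0,1\}^{n\times n}$, where $A_{ij}=1$ is a \emph{link} and means that $i$ follows $j$. As in~\cite{zm}, self-links are allowed. Member $i$ chooses $\alpha_i\in[0,1]$. She produces $\alpha_iN_p$ items and can consume up to $(1-\alpha_i)N_c$ items from the members she follows. If more are available, she chooses uniformly at random. Each consumption pays $r_c>0$ to the consumer and $r_p>0$ to the producer. Put
\[
\kappa=\frac{N_c}{N_p},\qquad \tau=\frac{N_cr_c}{N_pr_p}.
\]
We take the rates to be positive and keep the assumption $\kappa\le n$ of~\cite{zm}.

In units of $N_p$ items, the supply and the consumption of member $i$ are
\[
S_i=\sum_jA_{ij}\alpha_j,\qquad c_i=\min\{S_i,\kappa(1-\alpha_i)\}.
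\]
Let $p_i=c_i/S_i$, with $p_i=0$ if $S_i=0$. The expected reward of $i$, divided by $r_pN_p$, is
\begin{equation}\label{payoff}
\frac{\tau}{\kappa}\,c_i+\sum_jA_{ji}\,\alpha_ip_j .
\end{equation}
The social welfare is $(r_p+r_c)N_pC$, where $C=\sum_ic_i$. We drop the constant and call $C$ the \emph{welfare}. It never exceeds the number of links.

\subsection{The Two-Class Community Structure}\label{twoclass}

Choose $k\le\kappa$ members as producers, and take any set of links from the other members to the producers. Let $\alpha_i=1$ for the producers and $\alpha_i=0$ for the others. Then $C$ equals the number of links, so this profile maximizes welfare on the network. It is also a Nash equilibrium. Indeed, a producer has nothing to consume and earns $\alpha_i$ per follower, while any other member has no followers and already consumes her whole supply. With at most $m$ links, this structure reaches
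\begin{equation}\label{two}
C=\min\{m,k(n-k)\}.
\end{equation}
The celebrity-follower network of~\cite{zm} has all $k(n-k)$ of these links, together with $k^2$ links among the producers.

\subsection{The Tiered Community Structure}

A \emph{tiered network} is given by an ordered partition of the members into tiers, each of which is \emph{plain} or \emph{mutual}. Every member follows everyone in the earlier tiers. A member of a mutual tier also follows everyone in her own tier, including herself. With $s$ running over the tier sizes, define
\begin{equation}\label{MPi}
M=\frac12\Bigl(n^2-\sum_{\rm plain}s^2+\sum_{\rm mutual}s^2\Bigr),\qquad
\Pi=\prod_{\rm plain}\Bigl(1-\frac s\kappa\Bigr)_+\ \prod_{\rm mutual}\Bigl(1+\frac s\kappa\Bigr)^{-1}.
\end{equation}
The network has $M$ links. If no plain tier is larger than $\kappa$, its maximum welfare is $\kappa(n-\kappa)+\kappa^2\Pi$ (Lemma~\ref{tier}). We also use~\eqref{MPi} for real tier sizes with sum $n$.

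For $t\ge0$ and $0<|x|\le n$, let $H(t,x)$ be the following list of tiers.
\begin{itemize}
\item The first two tiers are plain and have size $\max\{t,x\}$.
\item All later tiers have size $|x|$. They are plain if $x>0$ and mutual if $x<0$.
\item The list stops when the total size reaches $n$, and its last tier is shortened as needed. Tiers of size zero are omitted.
\end{itemize}
Let $M(t,x)$ and $\Pi(t,x)$ be the values of~\eqref{MPi} for this list. For $t\le n/2$, they extend continuously to $x=0$ by
\[
M(t,0)=n^2/2-t^2,\qquad \Pi(t,0)=(1-t/\kappa)_+^2\,e^{-(n-2t)/\kappa}.
\]
For such $t$ we have $M(t,-n)=(n-t)^2$ and $M(t,n)=0$.

\subsection{Summary of the Model}

A designer chooses a network with at most $m$ links, where $m\ge0$ is an integer, and the members then choose $\alpha$. All equilibria in this paper are pure. A network with a profile is \emph{stable and efficient} if the profile is a Nash equilibrium and maximizes welfare on that network.

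\section{Analysis}

We first give the result for all values of the parameters. We then treat two ranges exactly, and compare with the structures of~\cite{zm}.

\subsection{Analysis of Arbitrary Structures}

For an integer $h\in[0,n]$, put $t=h/2$ and choose $x\in[-n,n]$ with $M(t,x)=\min\{m,(n-t)^2\}$. Define
\begin{equation}\label{V}
V_h(m)=\min\bigl\{m,\ \kappa(n-\kappa)+\kappa^2\,\Pi(t,x)\bigr\}.
\end{equation}
Such an $x$ exists by continuity, and Lemma~\ref{lip} shows that the value does not depend on the choice.

\begin{theorem}\label{main}
Let $0<\kappa\le n$, $\tau>0$ and $h=(n-\lfloor\tau\rfloor)_+$. For every link budget $m$, the following hold.
\begin{enumerate}
\item[(a)] Every Nash equilibrium of every network with at most $m$ links satisfies
\[
C\le V_h(m)+2n+\kappa^{3/2}.
\]
\item[(b)] Some two-class or tiered network with at most $m$ links has a stable and efficient profile with
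\[
C\ge V_h(m)-5n.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appA}. If $\kappa/n$ and $m/n^2$ stay bounded away from zero, then~\eqref{two} shows that the optimum has order $n^2$. The theorem then determines it within a factor $1+O(n^{-1/2})$, uniformly in $\tau$.

When links are free, $m=n^2$, we can take $x=-n$, and~\eqref{V} becomes
\begin{equation}\label{free}
V_h(n^2)=
\begin{cases}
\kappa(n-\kappa)&\text{if }\lfloor\tau\rfloor\le n-2\kappa,\\[1ex]
\dfrac{\kappa\,(n+\lfloor\tau\rfloor)^2}{4(\kappa+\lfloor\tau\rfloor)}&\text{if }n-2\kappa<\lfloor\tau\rfloor<n,\\[2.5ex]
\dfrac{\kappa n^2}{\kappa+n}&\text{if }\lfloor\tau\rfloor\ge n.
\end{cases}
\end{equation}
The first case corresponds to the two-class structure and the third to the complete network. In the second case, two plain tiers of size about $(n-\tau)/2$ precede one mutual tier of size about $\tau$.

\subsection{Analysis of the Two-Class Structure}

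The next theorem has no error term. It applies in particular when $\kappa>1$ and $\tau$ are fixed and $n$ is large.

\begin{theorem}\label{few}
Let $0<\kappa\le n$ and $\tau>0$.

Case 1: if $n\ge2\kappa+\tau+n/\kappa+2$, then every Nash equilibrium of every network with at most $m$ links satisfies
\[
C\le\min\{m,\kappa(n-\kappa)\}.
\]
If $\kappa$ is an integer, a stable and efficient two-class network with $\kappa$ producers attains this bound.

Case 2: if $\kappa$ is an integer and $n\le2\kappa+\lfloor\tau\rfloor-2$, then some tiered network, with no restriction on its number of links, has a stable and efficient profile with $C>\kappa(n-\kappa)$. If also $\kappa\le n/2$, this exceeds the welfare of every profile in $\{0,1\}^n$ on every network.
\end{theorem}

The proof is in Appendix~\ref{appB}.

\subsection{Comparison of the Structures}

With $h=0$, the argument for Theorem~\ref{main} bounds all profiles, whether stable or not. This gives a second exact range.

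\begin{theorem}\label{exact}
Let $0<\kappa\le n$ and $\tau>0$. Every profile on every network with at most $m$ links satisfies $C\le V_0(m)$. If $m=M(0,x)$ for a nonzero integer $x\in[-n,\kappa]$, then a profile on $H(0,x)$ attains this bound. That profile is a Nash equilibrium if $\tau\ge n-2x_+$.
\end{theorem}

The proof is in Appendix~\ref{appC}.

In the stable case of \cite[Theorem~1]{zm}, there are $k<\min\{\kappa,n-\kappa,n-\tau\}$ celebrities, the network has $kn$ links, and the welfare is $k(n-k)$. For integer $\kappa$ and $k\ge1$, this is strictly below the value $\min\{kn,\kappa(n-\kappa)\}$ that~\eqref{two} gives for the same budget.

Tiers can improve on every two-class network as well. Let $\kappa=n/2$ and $r_c=r_p$. Without a link budget, the celebrity-follower and regular networks in the stable ranges of~\cite{zm} reach at most $n^2/4+O(n)$. By~\eqref{free}, the best equilibrium over all networks has welfare $9n^2/32+O(n^{3/2})$, while the best profile has welfare $n^2/3$.

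For an exact example, take $n=12$, $\kappa=\tau=6$ and $m=48$. The regular network reaches $28.8$, the celebrity-follower network reaches $32$, and the best two-class network reaches $36$. Three plain tiers of size four, with production levels $1$, $1/3$ and $1/9$, are stable and reach $112/3$. By Theorem~\ref{exact}, this is optimal.

\section{Discussions}

The parameter $\tau$ is a critical audience size. A fully supplied member who moves time from consumption to production loses at rate $\tau$, and gains at rate at most one per follower. So she is content to produce part-time if she has at most $\tau$ followers. The designer meets this limit by placing at least $n-\tau$ members in the first two tiers, where nobody follows a part-time producer. The rest of the community can raise welfare above $\kappa(n-\kappa)$ only if both of these tiers are smaller than $\kappa$. This explains the threshold $n\approx2\kappa+\tau$.

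The link budget gives a second reason for the Law of the Few. Suppose that $\kappa\le n/2$ is an integer dividing $n$. By Theorem~\ref{exact} with $x=\kappa$, no network with at most $n(n-\kappa)/2$ links has welfare above $\kappa(n-\kappa)$. The two-class structure reaches this value with only $\kappa(n-\kappa)$ links. Between these two budgets, additional links have no value.

The complete network is both a single mutual tier and the celebrity-follower network in which everyone is a celebrity. By Theorem~\ref{exact}, it is stable and efficient when $\tau\ge n$. Hence the statement in Case~4 of \cite[Theorem~1]{zm}, that the efficient profile is never an equilibrium, needs a restriction on the rewards. Our proofs do not use the theorems of~\cite{zm}.

\section{Conclusions}

We have determined the best equilibrium welfare of the Zhang--Marbach game over all networks, for every link budget and reward ratio, up to an additive $O(n+\kappa^{3/2})$, and exactly in two ranges. We do not claim that the optimal network or its equilibrium is unique. The exact optimum for all finite parameters remains open. The term $\kappa^{3/2}$ enters our proof only through the production reward that a member earns by reading her own items, and we do not know whether it is needed.

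\newpage
\noindent\textbf{\Large Appendices}
\appendix

\section{Proof of Theorem~\ref{main}}\label{appA}

We first prove part~(b). For part~(a), we bound the welfare under a limit on audiences, and then show that every equilibrium nearly obeys this limit. Throughout, $\one$ is the all-ones vector, $J=\one\one^T$, and $|W|$ is the sum of the entries of a matrix $W$. Inequalities between vectors or matrices are entrywise.

\subsection{Construction of Stable and Efficient Networks}

\begin{lemma}\label{tier}
Consider a tiered network whose plain tiers have size at most $\kappa$. Let $\pi_\ell$ be the product of the factors of $\Pi$ that belong to the first $\ell$ tiers, with $\pi_0=1$. Give the members of tier $\ell$ the strategy $\pi_{\ell-1}$ if the tier is plain, and $\pi_\ell$ if it is mutual. This profile maximizes welfare on the network, and
\[
C=\kappa(n-\kappa)+\kappa^2\Pi .
\]
It is a Nash equilibrium if every member with $\alpha_i<1$ has at most $\tau$ followers.
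\end{lemma}

\begin{proof}
For either type of tier, the total production of tier $\ell$ is $\kappa(\pi_{\ell-1}-\pi_\ell)$. So the first $\ell$ tiers produce $\kappa(1-\pi_\ell)$. It follows that $S_i=c_i=\kappa(1-\alpha_i)$ for all $i$, and that $\sum_i\alpha_i=\kappa(1-\Pi)$. This gives the value of $C$.

The matrix $A^T$ is the tiered network with the order of the tiers reversed. The same construction on it gives $\nu\ge0$ with $(\kappa I+A^T)\nu=\kappa\one$ and $\sum_i\nu_i=\kappa(1-\Pi)$. For an arbitrary profile on $A$, put $y=\one-c/\kappa$. Then $y\ge\alpha$, so $(\kappa I+A)y\ge\kappa\one-c+S\ge\kappa\one$. Multiplying by $\nu^T$ gives $\sum_iy_i\ge\kappa(1-\Pi)$. Hence $C=\kappa(n-\sum_iy_i)\le\kappa(n-\kappa)+\kappa^2\Pi$.

Now return to the stated profile, and let $i$ have $d$ followers. Her production reward in~\eqref{payoff} is $\alpha_id$, and after a deviation to $\alpha_i'$ it is at most $\alpha_i'd$. Lowering $\alpha_i$ cannot raise her supply, so it raises neither reward. Raising $\alpha_i$ by $\delta$ lowers her consumption reward by $\tau\delta$, and raises her production reward by at most $d\delta\le\tau\delta$.
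\end{proof}

\begin{lemma}\label{lip}
For $t\le n/2$ and $-n\le x\le x'\le n$,
\[
\kappa^2|\Pi(t,x)-\Pi(t,x')|\le M(t,x)-M(t,x')\le n(x'-x).
\]
For fixed $x\ne0$, the function $M(t,x)$ is nonincreasing in $t\ge0$, and $\kappa^2\Pi(t,x)$ is $4\kappa$-Lipschitz in $t$.
\end{lemma}

\begin{proof}
Both functions are continuous and piecewise smooth, with breakpoints accumulating only at $x=0$. So it suffices to bound their derivatives.

Fix $t$. On a smooth piece, there are $q\ge0$ tiers of size $|x|$, a remainder of size $s<|x|$, and possibly two tiers of the fixed size $t$. The sum $q|x|+s\le n$ is constant. Hence $\partial M/\partial x=-q(|x|-s)\in[-n,0]$. Apart from a constant factor in $[0,1]$, $\Pi$ equals
\[
(1-x/\kappa)_+^q(1-s/\kappa)_+\quad\text{if }x>0,\qquad
(1+|x|/\kappa)^{-q}(1+s/\kappa)^{-1}\quad\text{if }x<0,
\]
where an empty product is $1$. In both cases, differentiation gives $\kappa^2|\partial\Pi/\partial x|\le q(|x|-s)$.

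Now fix $x$. If increasing $t$ changes the list, it moves mass from the last tier to the leading plain tiers. The last tier is either mutual or no larger than these, so $M$ does not increase. The absolute rates of change of the tier sizes sum to at most $4$. Each factor of $\Pi$ lies in $[0,1]$ and is $(1/\kappa)$-Lipschitz in its tier size, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Take $t=h/2$ and $x$ as in~\eqref{V}. Let $t'=\lceil t\rceil$, and let $x'$ be the least nonzero integer with $x'\ge x$. Then $t'-t\le1/2$ and $x'-x<2$. By Lemma~\ref{lip}, the network $H(t',x')$ has at most $m$ links, and
\[
\kappa^2\Pi(t',x')\ge\kappa^2\Pi(t,x)-4n .
\]

Suppose that $\Pi(t',x')>0$. Then all plain tiers are smaller than $\kappa$, and Lemma~\ref{tier} gives an efficient profile with $C\ge V_h(m)-4n$. We check its stability. If $h=0$, then $\tau\ge n$, so nobody has more than $\tau$ followers. If $h>0$, the first tier is plain and plays $1$. Every other member is followed only from outside the first two tiers, and so has at most $(n-2t')_+\le n-h\le\tau$ followers. In both cases the profile is an equilibrium.

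Suppose that $\Pi(t',x')=0$. Then $V_h(m)\le\min\{m,\kappa(n-\kappa)+4n\}$. Use the two-class structure with $k=\lfloor\kappa\rfloor$. Since $\kappa(n-\kappa)-k(n-k)=(\kappa-k)(n-\kappa-k)\le n$, its welfare~\eqref{two} is at least $V_h(m)-5n$.
\end{proof}

\subsection{Maximum Social Welfare under an Audience Limit}

A matrix is \emph{totally nonnegative} if all its minors are nonnegative. We use the following classical facts; see \cite[Section~6]{ando} and \cite[Chapter~5]{pinkus}. The eigenvalues of a totally nonnegative square matrix are real and nonnegative. They are weakly interlaced by the eigenvalues of the matrix obtained by deleting the last row and column. In particular, the $i$th largest eigenvalue of a leading principal submatrix is at most the $i$th largest eigenvalue of the whole matrix.

\begin{lemma}\label{cap}
Let $h\in[0,n]$ be an integer. Let $W\in[0,1]^{n\times n}$ and $\alpha\in[0,1]^n$ satisfy $|W|\le m$ and $W\alpha\le\kappa(\one-\alpha)$. Suppose there is a set $K$ such that the rows of $W$ indexed by $K$ are zero, and every column outside $K$ has sum at most $n-h$. Then $\one^TW\alpha\le V_h(m)$.
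\end{lemma}

\begin{proof}
Put $k=|K|$ and $t=h/2$. Clearly $\one^TW\alpha\le m$. Summing the columns also gives
\[
|W|\le k(n-k)+(n-k)(n-h)\le(n-t)^2 .
\]
It therefore suffices to prove
\begin{equation}\label{goal}
\one^TW\alpha\le\kappa(n-\kappa)+\kappa^2\Pi(t,x)\qquad\text{whenever }|W|\le M(t,x).
\end{equation}
We may assume $x\ne0$, because by Lemma~\ref{lip} the case $x=0$ follows on letting $x\uparrow0$.

\medskip\noindent\emph{Step 1: passing to the missing links.}
Put $y=\one-W\alpha/\kappa\ge\alpha$ and $Y=\sum_iy_i$, so that $\one^TW\alpha=\kappa(n-Y)$. If $Y\ge\kappa$, then~\eqref{goal} holds. Assume $Y<\kappa$, and let $B=J-W$. From $\kappa y+Wy\ge\kappa\one$ we get $\kappa y-By\ge(\kappa-Y)\one$. Thus $z=\kappa y/(\kappa-Y)\ge0$ satisfies $z\ge\one+Bz/\kappa$. Iterating gives $\sum_{\ell\ge0}(B/\kappa)^\ell\one\le z$. Hence $B$ has spectral radius less than $\kappa$, and
\begin{equation}\label{Z}
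Z(B):=1+\kappa^{-1}\one^T(I-B/\kappa)^{-1}\one\le\frac{\kappa}{\kappa-Y}.
\end{equation}
This says that $\one^TW\alpha\le\kappa(n-\kappa)+\kappa^2/Z(B)$. We will show that $1/Z(B)\le\Pi(t,x)$.

\medskip\noindent\emph{Step 2: rearrangement.}
Let $b_1\le\dots\le b_n$ be the sorted column sums of $B$. Define
\[
B^*_{ij}=\int_{i-1}^{i}1_{\{u<b_j\}}\,du,\qquad W^*=J-B^* .
\]
Then $|W^*|=|W|$. Let $v=(I-B^T/\kappa)^{-1}\one\ge\one$, and let $v^*$ be $v$ sorted in increasing order. For $b\in[0,n]$, let $L(b)$ be the minimum of $\sum_i\xi_iv_i^*$ over all $\xi\in[0,1]^n$ with sum $b$. The minimum is attained by filling the first coordinates. So $L$ is increasing, and $L(b_j)=\sum_iB^*_{ij}v^*_i$.

From $v=\one+B^Tv/\kappa$ we get $v_j\ge1+L(\sum_iB_{ij})/\kappa$ for every $j$. Sorting both sides preserves these inequalities, so $v^*\ge\one+(B^*)^Tv^*/\kappa$. Iterating as in Step~1 shows that $B^*$ has spectral radius less than $\kappa$, and that
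\begin{equation}\label{rearr}
Z(B^*)\le1+\kappa^{-1}\sum_iv_i^*=Z(B).
\end{equation}

\medskip\noindent\emph{Step 3: the two spectra.}
Both $B^*$ and $W^*$ are totally nonnegative. Indeed, by linearity in the rows, a minor of $B^*$ is an integral of determinants of $(0,1)$-matrices whose columns consist of ones followed by zeros, with nondecreasing numbers of ones. Such a matrix has a zero column, has two equal columns, or is upper triangular with unit diagonal. Its determinant is therefore $0$ or $1$. For $W^*$, the columns consist of zeros followed by ones, with nonincreasing numbers of ones, and the only nonsingular case is lower triangular with unit diagonal.

Let $\kappa>\beta_1\ge\dots\ge\beta_n\ge0$ be the eigenvalues of $B^*$, and let $a_1\ge\dots\ge a_n\ge0$ be those of $W^*$. Put $\beta_i=a_i=0$ for $i>n$. Taking the traces of $B^*=J-W^*$ and of its square gives
\begin{equation}\label{mom}
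\sum_i\beta_i+\sum_ia_i=n,\qquad \sum_i\beta_i^2-\sum_ia_i^2=n^2-2|W| .
\end{equation}
The matrix determinant lemma gives
\begin{equation}\label{det}
Z(B^*)=\frac{\det(I-B^*/\kappa+J/\kappa)}{\det(I-B^*/\kappa)}=\frac{\prod_i(1+a_i/\kappa)}{\prod_i(1-\beta_i/\kappa)} .
\end{equation}

\medskip\noindent\emph{Step 4: the effect of the audience limit.}
We claim that
\begin{equation}\label{tail}
\sum_i\beta_i\ge2t,\qquad \sum_i(\beta_i-s)_+^2\ge2(t-s)_+^2\quad\text{for all }s\ge0 .
\end{equation}
This is trivial if $h=0$, so let $h>0$. The hypotheses on $K$ give $b_j\ge k$ for all $j$, and $b_j\ge h$ for $j>k$. An entry $W^*_{ij}$ is nonzero only if $i>b_j$. Thus, in the leading $h\times h$ block of $W^*$, nonzero entries occur only where $j\le k<i$. This block has trace zero and square zero, and its entries sum to at most $k(h-k)_+\le t^2$. So the eigenvalues $\gamma_i\ge0$ of the leading $h\times h$ block of $B^*$ satisfy
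\[
\sum_i\gamma_i=2t,\qquad Q:=\sum_i\gamma_i^2\ge h^2-2t^2=2t^2 .
\]
For $0\le s<t$, it follows that $\sum_i\gamma_i(\gamma_i-s)_+\ge Q-2ts\ge Q(1-s/t)$. The Cauchy--Schwarz inequality now gives
\[
\sum_i(\gamma_i-s)_+^2\ge Q(1-s/t)^2\ge2(t-s)^2 .
\]
With the $\gamma_i$ in decreasing order, interlacing gives $\beta_i\ge\gamma_i$. This proves~\eqref{tail}.

\medskip\noindent\emph{Step 5: comparison with the tiers.}
Define two counting functions by
\[
F(u)=\begin{cases}\#\{i:\beta_i>u\},&u>0,\\ \#\{i:a_i>-u\},&u<0,\end{cases}
\qquad
F_H(u)=\begin{cases}\#\{\text{plain tiers of size}>u\},&u>0,\\ \#\{\text{mutual tiers of size}>-u\},&u<0,\end{cases}
\]
where the tiers are those of $H(t,x)$. Both functions vanish outside $[-n,n]$. Put
\[
D=F-F_H,\qquad \Phi(s)=\int(u-s)_+D(u)\,du .
\]
The function $\Phi$ is continuously differentiable, and $\Phi''=D$ except at finitely many points. By~\eqref{MPi} and~\eqref{mom}, we have $\int D=0$ and $\int uD(u)\,du=M(t,x)-|W|\ge0$. So $\Phi$ is a nonnegative constant on $(-\infty,-n]$. For $s\ge x_+$, a plain tier larger than $s$ must be one of two leading tiers of size $t$. Hence~\eqref{tail} gives
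\begin{equation}\label{right}
\Phi(s)=\tfrac12\sum_i(\beta_i-s)_+^2-(t-s)_+^2\ge0\qquad(s\ge x_+).
\end{equation}
We show that $\Phi\ge0$ everywhere.

Case 1: $x>0$. Let $q$ be the number of tiers of size at least $x$. At most one tier is smaller, so $F_H\in\{q,q+1\}$ on $(0,x)$. Also $F_H=0$ on $(-\infty,0)$. Put $s_0=\min\{x,\beta_{q+1}\}$. Then $F\ge q+1$ on $(0,s_0)$ and $F\le q$ on $(s_0,x)$. So $\Phi$ is convex on $(-\infty,s_0]$, and it is nonnegative there because it starts as a nonnegative constant. On $[s_0,x]$ it is concave, and it is nonnegative at both ends by~\eqref{right}.

Case 2: $x<0$. Let $q$ be the number of mutual tiers of size $|x|$. Then $F_H\in\{q,q+1\}$ on $(x,0)$, and $F_H=0$ on $(-\infty,x)$. Put $s_0=\max\{x,-a_{q+1}\}$. Then $D\ge0$ on $(-\infty,x)$, $D\le0$ on $(x,s_0)$, and $D\ge0$ on $(s_0,0)$. As in Case~1, convexity gives $\Phi\ge0$ on $(-\infty,x]$. By~\eqref{tail}, $\Phi'(0)=2t-\sum_i\beta_i\le0$. So convexity and~\eqref{right} give $\Phi\ge\Phi(0)\ge0$ on $[s_0,0]$. Concavity then covers $[x,s_0]$.

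\medskip\noindent\emph{Step 6: conclusion.}
Since $\Phi(\beta_1)\ge0$, no plain tier of $H(t,x)$ is larger than $\beta_1<\kappa$. So $D$ is supported in $[-n,\beta_1]$, and $\Pi(t,x)>0$. On this interval, $g(u)=1/(\kappa-u)$ is increasing and convex. Taylor's formula at $-n$, together with $\int D=0$, gives
\[
\int g(u)D(u)\,du=g'(-n)\Phi(-n)+\int_{-n}^{\beta_1}g''(s)\Phi(s)\,ds\ge0 .
\]
By~\eqref{det} and~\eqref{MPi}, we have $\int gF=\log Z(B^*)$ and $\int gF_H=-\log\Pi(t,x)$. With~\eqref{rearr}, this yields $1/Z(B)\le\Pi(t,x)$. Now~\eqref{Z} gives~\eqref{goal}.
\end{proof}

\subsection{Nash Equilibria of Arbitrary Networks}

For a profile on a network $A$, define
\[
w_{ji}=A_{ji}\,p_j\Bigl(1-\frac{\alpha_i}{S_j}\Bigr),\qquad e_i=A_{ii}\,\frac{\kappa\alpha_i}{S_i},
\]
where each expression is zero if its denominator is zero. Then $0\le w_{ji}\le A_{ji}p_j$ and $0\le e_i\le\kappa$. The weight $w_{ji}$ discounts follower $j$ for the competition among the items of $i$. The term $e_i$ accounts for the production reward that $i$ earns from herself.

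\begin{lemma}\label{foc}
At a Nash equilibrium, every member $i$ with $\alpha_i<1$ satisfies $\sum_jw_{ji}\le\tau+e_i$.
\end{lemma}

\begin{proof}
We take right derivatives of the terms of~\eqref{payoff} with respect to $\alpha_i$. The derivative of $(\tau/\kappa)c_i$ is at least $-\tau$. Consider the term $\alpha_ip_j$ for a follower $j$.
\begin{itemize}
\item If $S_j=0$, the term is zero and its derivative is at least $0=w_{ji}$.
\item If $0<S_j<\kappa(1-\alpha_j)$, its derivative is $1\ge w_{ji}$.
\item If $S_j>0$ and $S_j\ge\kappa(1-\alpha_j)$, these conditions persist as $\alpha_i$ grows, and the term equals $\kappa(1-\alpha_j)\alpha_i/S_j$. Its derivative is $w_{ji}$ if $j\ne i$, and $w_{ii}-e_i$ if $j=i$.
\end{itemize}
The derivative of~\eqref{payoff} is therefore at least $\sum_jw_{ji}-\tau-e_i$. At an equilibrium it is at most zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
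If $C\le\kappa(n-\kappa)$, then $C\le V_h(m)$, because $C\le m$. Otherwise, $C\le\kappa(n-\sum_i\alpha_i)$ shows that $\sum_i\alpha_i<\kappa$. We modify the matrix $w$ so that Lemma~\ref{cap} applies, and keep track of the loss.

For every $j$ with $S_j>0$,
\[
\sum_iw_{ji}\alpha_i=c_j-p_j\sum_iA_{ji}\alpha_i^2/S_j\in[c_j-1,\,c_j].
\]
Hence $w\alpha\le c$ and $\one^Tw\alpha\ge C-n$.

Let $K=\{i:\alpha_i=1\text{ or }e_i>\sqrt\kappa\}$. If $\alpha_i=1$, then $c_i=0$. If $e_i>\sqrt\kappa$, then $c_i\le S_i=\kappa\alpha_i/e_i\le\sqrt\kappa\,\alpha_i$. Set the rows of $w$ indexed by $K$ to zero. This lowers $\one^Tw\alpha$ by at most $\sqrt\kappa\sum_{i\in K}\alpha_i$.

By Lemma~\ref{foc}, each column $i\notin K$ has sum at most $\min\{n,\tau+\sqrt\kappa\}\le n-h+1+\sqrt\kappa$. If its sum exceeds $n-h$, scale it down to $n-h$. The total further loss is at most $(1+\sqrt\kappa)\sum_{i\notin K}\alpha_i$.

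The resulting matrix $W$ satisfies $0\le W\le A$ and $W\alpha\le c\le\kappa(\one-\alpha)$, and it meets the conditions on $K$ in Lemma~\ref{cap}. Therefore
\[
C\le\one^TW\alpha+n+(1+\sqrt\kappa)\kappa\le V_h(m)+2n+\kappa^{3/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{few}}\label{appB}

\subsection{Proof of Case 1}

The bound $C\le m$ always holds, and attainment follows from Section~\ref{twoclass}. Suppose that some equilibrium has $C>\kappa(n-\kappa)$. Put $y_i=1-c_i/\kappa\ge\alpha_i$, so that $\sum_iy_i<\kappa$. Let $k$ be the number of members with $\alpha_i=1$, and let $U$ be the set of the other members. The former have $c_i=0$ and $y_i=1$. With $R=\kappa-k$ and $Y=\sum_{i\in U}y_i$, we therefore have
\begin{equation}\label{RY}
0\le Y<R,\qquad C=\kappa(n-k)-\kappa Y .
\end{equation}

We split the consumption according to its source. From the $k$ full-time producers, a member $j\in U$ consumes at most $\min\{k,c_j\}=k-(\kappa y_j-R)_+$. From $U$, she consumes $\sum_{i\in U}w_{ji}\alpha_i+\varepsilon_j$, where
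\[
\varepsilon_j=p_j\sum_{i\in U}A_{ji}\alpha_i^2/S_j
\]
and $\varepsilon_j=0$ if $S_j=0$. Summing over $j$ and using Lemma~\ref{foc} gives
\begin{equation}\label{split}
C\le k(n-k)+\tau Y+\sum_{j\in U}\bigl[y_je_j-(\kappa y_j-R)_+\bigr]+\sum_{j\in U}\varepsilon_j .
\end{equation}

Each bracket is at most $(R+1)y_j$. Indeed, if $y_j\le R/(R+1)$, then
\[
e_j\le\kappa y_j/c_j=y_j/(1-y_j)\le R .
\]
If $y_j>R/(R+1)$, then $e_j\le\kappa$ shows that the bracket is at most $R<(R+1)y_j$.

Next, $\varepsilon_j\le R/\kappa+y_j$. If $c_j\le R$, this holds because $\varepsilon_j\le1=c_j/\kappa+y_j$. If $c_j>R$, then $\sum_{i\in U}\alpha_i^2\le Y<R$ gives
\[
\varepsilon_j\le\frac R{c_j}=\frac R\kappa+\frac R{c_j}\,y_j\le\frac R\kappa+y_j .
\]

Substituting these two bounds and~\eqref{RY} into~\eqref{split}, we obtain
\[
(n-k)R\le(\kappa+\tau+R+2)Y+nR/\kappa<(\kappa+\tau+R+2+n/\kappa)R .
\]
Since $R>0$ and $k+R=\kappa$, this gives $n<2\kappa+\tau+n/\kappa+2$, which contradicts the hypothesis.\qed

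\subsection{Proof of Case 2}

Here $h=(n-\lfloor\tau\rfloor)_+\le2\kappa-2$, so $t'=\lceil h/2\rceil\le\kappa-1$. All plain tiers of $H(t',-n)$ are thus smaller than $\kappa$, and $\Pi(t',-n)>0$. Lemma~\ref{tier} gives an efficient profile with $C>\kappa(n-\kappa)$. It is an equilibrium by the count of followers in the proof of Theorem~\ref{main}(b).

On any network, a profile in $\{0,1\}^n$ with $k$ producers has $C\le(n-k)\min\{k,\kappa\}$. If $\kappa\le n/2$, this is at most $\kappa(n-\kappa)$.\qed

\section{Proof of Theorem~\ref{exact}}\label{appC}

Given any profile on a network with at most $m$ links, put $W_{ij}=p_iA_{ij}$. Then $|W|\le m$ and $W\alpha=c\le\kappa(\one-\alpha)$. Lemma~\ref{cap} with $h=0$ and $K=\emptyset$ gives $C\le V_0(m)$.

Let $x\in[-n,\kappa]$ be a nonzero integer, and let $m=M(0,x)$. Then $H(0,x)$ has integer tier sizes and no plain tier larger than $\kappa$. The profile of Lemma~\ref{tier} has welfare $\kappa(n-\kappa)+\kappa^2\Pi(0,x)\ge V_0(m)$, so it attains the bound.

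If $x>0$, the first tier plays $1$, and every other member has at most $(n-2x)_+$ followers. If $x<0$, every member has at most $n$ followers. In both cases, Lemma~\ref{tier} shows that the profile is a Nash equilibrium when $\tau\ge n-2x_+$.\qed

\end{document}
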